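# Optimal Gaussian Mixture Importance Sampling for the Left Tail of Positive Gaussian Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The left tail of a positive quadratic form in $N$ Gaussian variables can be estimated by importance sampling from one shifted and rescaled Gaussian. We determine how much is gained by using the best mixture of $K$ Gaussians with arbitrary means and covariances. As the threshold tends to zero, the optimal relative variance is $\sqrt N\,K^{-2/(N-1)}$ up to absolute constants, for all $N\ge2$ and $K\ge1$. At general thresholds, we obtain a reverse water-filling formula with the exact asymptotic constant. In particular, in the small-threshold limit, the estimator of Ben Issaid, Alouini and Tempone is asymptotically optimal among all mixtures of $e^{o(N)}$ Gaussians, and halving its variance takes $2^{N/2+o(N)}$ components.

**Index Terms.** Importance sampling, left tail, quadratic forms, Gaussian mixtures, reverse water-filling.

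## I. Introduction

Outage probabilities of diversity receivers and small ball probabilities of Gaussian signals are left tails of positive quadratic forms. They are often too small for naive Monte Carlo (MC). Ben Issaid, Alouini and Tempone [1] estimate them by importance sampling (IS) from a single Gaussian and show that the relative error stays bounded as the threshold vanishes. They point out that their bound deteriorates with the dimension $N$. The effect of dimension on related estimators is studied in [2], [3], and non-Gaussian proposals are analyzed in fixed dimension in [4].

The usual way to improve a Gaussian proposal is to fit a Gaussian mixture [5], [6], and a finite-variance guarantee for such proposals is given in [7]. We ask how many components it takes to improve on [1].

This is a problem of best approximation in $\chi^2$-divergence. Ma, Wu and Yang [8] solve such a problem for one-dimensional location mixtures with a fixed variance. Erb, Hangelbroek and Ron [9] allow arbitrary covariances and signed coefficients in the plane, and obtain squared $L^2$ error $O(K^{-2}\log^3K)$ for piecewise smooth functions. We know of no earlier result that determines the best variance of a $K$-component proposal jointly in $K$ and $N$.

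**Contributions:** Let $V_K$ be the least relative variance per sample over all mixtures of $K$ Gaussians.

(i) We show that $V_K\sim\sqrt{\pi/2}\,s_K$ whenever $s_K\to\infty$, where $s_K$ is computed from the spectrum by reverse water-filling (Propositions 2 and 3). This holds for all centered forms and all thresholds below the mean. It also holds for non-centered forms under two mild conditions.

(ii) For every positive definite form, every $N\ge2$ and every $K\ge1$, we show that
$$c\sqrt N\,K^{-2/(N-1)}\le\lim_{\gamma_0\to0}V_K\le C\sqrt N\,K^{-2/(N-1)},$$
where $\gamma_0$ is the threshold (Proposition 6). The exponent of $K$ is the one familiar from approximating a ball by polytopes [10].

Section II normalizes the problem and gives a density estimate. Section III recalls the efficiency criterion. Section IV proves the results, and Section V compares them with the figures reported in [1]. The letters $c,C$ denote positive absolute constants that may change from line to line. Auxiliary symbols are local to each proof.

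## II. Problem Setting

Let $X\sim\mathcal N(\mu,\Sigma_X)$ in $\mathbb R^N$, with $\Sigma_X$ and $\Sigma$ positive definite. Diagonalization gives
$$P=\mathbb P(X^T\Sigma X\le\gamma_0)=\mathbb P\Big(S_N=\sum_{i=1}^N\lambda_i(Z_i+\alpha_i)^2\le\gamma_0\Big),$$
where $Z$ is standard Gaussian and $\lambda_1\ge\dots\ge\lambda_N>0$.

For $0<\gamma_0<\mathbb ES_N$, let $\theta>0$ solve
$$\sum_i\Big(\frac{\lambda_i}{1+2\theta\lambda_i}+\frac{\lambda_i\alpha_i^2}{(1+2\theta\lambda_i)^2}\Big)=\gamma_0 .$$
Put $w_i=2\theta\lambda_i/(1+2\theta\lambda_i)$, $W=\mathrm{diag}(w_i)$ and $b_i=\alpha_iw_i\sqrt{1-w_i}$. Under the substitution $Z_i+\alpha_i=(1-w_i)\alpha_i+\sqrt{1-w_i}\,x_i$, the variable $\theta(\gamma_0-S_N)$ becomes
$$U(x)=-\tfrac12\sum_iw_i(x_i^2-1)-b^Tx .$$
With $\phi$ the standard Gaussian density on $\mathbb R^N$, the density of $x$ given $S_N\le\gamma_0$ is
$$p=\frac{h\phi}{A},\qquad h=e^{-U}\mathbf 1_{(U\ge0)},\qquad A=\int h\phi. \tag{1}$$

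We study (1) for all $1\ge w_1\ge\dots\ge w_N>0$ and all $b\in\mathbb R^N$. Centered forms have $b=0$. When $W=I$ and $b=0$, the density $p$ is uniform on a ball.

For $0<D\le1$, define
$$R(D)=\frac12\sum_i\log^+\frac{w_i}D,\qquad s(D)^2=\frac12\sum_i\min(w_i,D)^2,\qquad n(D)=\frac{2s(D)^2}{D^2}.$$
The function $R$ is the reverse water-filling rate of a Gaussian source [11]. Let $D_1=1$, let $D_K$ solve $R(D_K)=\log K$ for $K\ge2$, and set
$$s_K=s(D_K),\qquad\sigma^2=s_1^2+|b|^2=\mathrm{Var}_\phi\,U .$$
We will use
$$s(D)\ge Ds_1,\qquad\text{and}\qquad s(D)^2-s_K^2\le2D^2\big(\log K-R(D)\big)\ \text{ for }D\ge D_K. \tag{2}$$
The first inequality follows from $\min(w,D)\ge wD$. For the second, apply $y^2-z^2\le2y^2\log(y/z)$ with $y=\min(w_i,D)$ and $z=\min(w_i,D_K)$.

Under a Gaussian density $g=\mathcal N(a,\Gamma)$, write $x=a+\Gamma^{1/2}\eta$ with $\eta$ standard Gaussian. Then
$$U=m-\tfrac12(\eta^TB\eta-\operatorname{tr}B)-v^T\eta, \tag{3}$$
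where $m=\mathbb E_gU$, $B=\Gamma^{1/2}W\Gamma^{1/2}$ and $v=\Gamma^{1/2}(Wa+b)$. Let $\beta_1\ge\dots\ge\beta_N$ be the eigenvalues of $B$. Let $f_g$ be the density of $U$ under $g$, and $\varphi_s$ the $\mathcal N(0,s^2)$ density. The next estimate is a standard Fourier computation.

**Proposition 1.** *We have*
$$\sup f_g\le\frac1{2\pi}\int\prod_i(1+\omega^2\beta_i^2)^{-1/4}\,d\omega. \tag{4}$$
*If $B\preceq I$ and $\operatorname{tr}B^2\ge4$, then, with $\varsigma^2=\frac12\operatorname{tr}B^2+|v|^2$,*
$$\sup_u|f_g(u)-\varphi_\varsigma(u-m)|\le C\varsigma^{-2}. \tag{5}$$

*Proof.* In an eigenbasis of $B$, the characteristic function of $U-m$ is
$$\prod_ie^{\mathrm i\omega\beta_i/2}(1+\mathrm i\omega\beta_i)^{-1/2}\exp\Big(-\frac{\omega^2v_i^2}{2(1+\mathrm i\omega\beta_i)}\Big).$$
Fourier inversion gives (4).

For (5), use $1+\omega^2\beta_i^2\ge(1+\omega^2)^{\beta_i^2}$. The modulus of the product is then at most $e^{-\omega^2\varsigma^2/4}$ for $|\omega|\le1$, and at most $2e^{-\varsigma^2/4}/(1+\omega^2)$ for $|\omega|\ge1$. Its logarithm is $-\omega^2\varsigma^2/2+O(|\omega|^3\varsigma^2)$. On $[-1,1]$ it therefore differs from $e^{-\omega^2\varsigma^2/2}$ by at most $C|\omega|^3\varsigma^2e^{-\omega^2\varsigma^2/4}$. Integration gives (5). ∎

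We use (4) together with
$$\frac1{2\pi}\int(1+\omega^2)^{-n/4}d\omega\sim(\pi n)^{-1/2}\qquad(n\to\infty). \tag{6}$$
When $s_1\to\infty$, (5) gives
$$A\sim\frac1{\sqrt{2\pi}\,\sigma},\qquad\int h^2\phi\sim\frac A2,\qquad\sup f_\phi\le CA. \tag{7}$$

## III. Review of Mixture IS

The IS estimator of $P$ based on $M$ independent draws from a density $q$ has variance $P^2(\int p^2/q-1)/M$. Let $\mathcal G_K$ be the set of mixtures of at most $K$ nondegenerate Gaussian densities, and define
$$V_K=\inf_{q\in\mathcal G_K}\int\frac{p^2}q-1=\inf_{q\in\mathcal G_K}\int\frac{(p-q)^2}q .$$
For a fixed relative error, the required number of runs is proportional to $V_K$. Affine changes of variables preserve $\mathcal G_K$ and hence $V_K$.

For $F\ge0$, put $\mathcal C_K(F)=\inf_{q\in\mathcal G_K}(\int F^2/q)^{1/2}$, so that $1+V_K=\mathcal C_K(h\phi)^2/A^2$. This functional is monotone and positively homogeneous in $F$. It also satisfies
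$$\mathcal C_{K+K'}(F+F')\le\mathcal C_K(F)+\mathcal C_{K'}(F'). \tag{8}$$
To see this, integrate $\frac{(F+F')^2}{aq+(1-a)q'}\le\frac{F^2}{aq}+\frac{F'^2}{(1-a)q'}$ and optimize over $a\in(0,1)$.

## IV. Optimal Mixture IS Schemes

### A. General threshold

Consider any sequence of parameters $(N,W,b,K)$ along which
$$s_K\to\infty,\qquad t:=\frac{\sqrt{\log\sigma}}{s_1}\to0. \tag{9}$$
For $b=0$, the second condition follows from the first. By (2), $n(D)\ge2s_1^2$, so
$$e^{-t^2n(D)}\le\sigma^{-2}\qquad(0<D\le1). \tag{10}$$

We begin with the lower bound. Each component either spreads $U$ over a range of order $s_K$ or covers much less than a fraction $1/K$ of $\phi$. The comparison function $\rho$ below is modeled on tilted-information converses in source coding [12].

**Proposition 2.** *Under (9), $V_K\ge(1-o(1))\sqrt{\pi/2}\,s_K$.*

*Proof.* Write $D=D_K$ and $r_i=\min(1,w_i/D)^2$, so that $n=n(D)=\sum r_i$. Put
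$$r_i'=\frac{r_i(1-t)}{1-tr_i},\qquad n'=\sum r_i'\in[(1-t)n,\,n].$$
For a Gaussian $g=\mathcal N(a,\Gamma)$, let $y_i=\beta_i/\min(w_i,D)$ and $\bar y=\prod y_i^{r_i'/n'}$. Call $g$ *wide* if $\bar y\ge e^{-10t}$, and *narrow* otherwise.

*Wide components.* Bernoulli's inequality and the convexity of $z\mapsto\log(1+e^z)$ give
$$\prod_i(1+\omega^2\beta_i^2)\ge\prod_i(1+\omega^2D^2y_i^2)^{r_i'}\ge(1+\omega^2D^2\bar y^2)^{n'}.$$
By (4) and (6), all wide $g$ satisfy $f_g\le H$, where $H\sim1/(D\sqrt{\pi n})=1/(\sqrt{2\pi}\,s_K)$.

*Narrow components.* Let $\rho=\phi\exp\big(\frac12\sum r_i(x_i^2-1)\big)$. Completing the square gives
$$\Big(\int g^{1-t}\rho^t\Big)^2\le\frac{e^{-tn}(\det\Gamma)^{t-1}}{\det\big((1-t)\Gamma^{-1}+t\,\mathrm{diag}(1-r_i)\big)}.$$
Fiedler's inequality [13] states that $\det(Y+Y')\ge\prod(\xi_i+\xi_i')$ for positive semidefinite matrices whose eigenvalues $\xi_i,\xi_i'$ are both listed in nondecreasing order. We apply it after multiplying the matrix in the denominator on both sides by $W^{-1/2}$. The two lists are $(1-t)/\beta_i$ and $t(1-r_i)/w_i$. With $c_i=\beta_i/w_i$, we get
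$$\Big(\int g^{1-t}\rho^t\Big)^2\le\prod_i\frac{e^{-tr_i}c_i^t}{1-t+t(1-r_i)c_i}\le\prod_i\frac{e^{-tr_i}}{1-tr_i}\,c_i^{tr_i'}\le e^{t^2n}K^{-2t}\bar y^{\,tn'}.$$
The second step is the weighted arithmetic–geometric mean inequality. The third uses $c_i=y_i\min(1,D/w_i)$ and the fact that $r_i'=1$ when $w_i>D$. Since eventually $n'\ge n/2$, every narrow $g$ satisfies
$$\int g^{1-t}\rho^t\le K^{-t}e^{-2t^2n}.$$

*Conclusion.* Split $q=\sum\nu_jg_j\in\mathcal G_K$ into its wide part $q'$ and its narrow part $q''$. Chernoff's bound gives
$$\int_{\{\phi>e^{tn}\rho\}}\phi\le e^{-2t^2n}\prod_ie^{tr_i}(1+2tr_i)^{-1/2}\le e^{-t^2n}.$$
Off this set, $\min(\phi,q'')\le\sum_{\rm narrow}(\nu_jg_j)^{1-t}(e^{tn}\rho)^t$. Since $\sum\nu_j^{1-t}\le K^t$, we obtain from (10)
$$\int\min(\phi,q'')\le2e^{-t^2n}\le2\sigma^{-2}.$$
Let $E=\{q''\le\phi\}$. Both $\int_{E^c}\phi$ and $\int_Eq''$ are at most $2\sigma^{-2}$, and $\int h^2q'\le H/2$. By the Cauchy–Schwarz inequality and (7),
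$$\int\frac{p^2}q\ge\frac{(\int_Ehp)^2}{\int_Eh^2q}\ge\frac{1/4-o(1)}{H/2+2\sigma^{-2}}=(1-o(1))\sqrt{\pi/2}\,s_K,$$
uniformly in $q$. ∎

The matching scheme splits $\phi$ into thinner Gaussians using a random codebook, as in the soft covering argument of Wyner and of Han and Verdú [14]. Each piece is then sliced and exponentially tilted. One defensive component [15] handles the remainder.

**Proposition 3.** *Assume (9), and that either $b=0$ or $K\ge\sigma$. Then*
$$V_K\sim\sqrt{\frac\pi2}\,s_K=\frac{\sqrt\pi}2\Big(\sum_{i=1}^N\min(w_i,D_K)^2\Big)^{1/2}.$$

*Proof.* Only the upper bound remains. Let $D\in[D_K,1]$, to be chosen in Step 4. Write $s=s(D)$, $n=n(D)$ and $\kappa=(\sqrt{\pi/2}\,s)^{1/2}$. Fix $\epsilon>0$. All inequalities below hold far enough along the sequence.

*Step 1: tilting one piece.* Call a Gaussian $g$ *admissible* if, in (3),
$$B\preceq I,\qquad2s^2-2\le\operatorname{tr}B^2\le2s^2,\qquad|v|\le4t^{1/3}s.$$
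We claim that every admissible $g$ satisfies
$$\mathcal C_1(hg)\le\int\tilde hg,\qquad\tilde h:=\kappa\big[(1+\epsilon)h+\epsilon s^{-1}e^{-|U|/(2s)}\big]. \tag{11}$$

For $\zeta=O(1/s)$, the density $g_\zeta=e^{\zeta U}g/\mathbb E_ge^{\zeta U}$ is Gaussian. Expanding the moment generating function of (3) gives
$$\log\mathbb E_ge^{\zeta U}=\zeta m+\zeta^2s^2/2+o(1).$$
The eigenvalues associated with $g_\zeta$ are $\beta_i/(1+\zeta\beta_i)\ge\beta_i/(1+|\zeta|)$. Hence (4), Bernoulli's inequality and (6) give $f_{g_\zeta}\le(1+o(1))/(\sqrt{2\pi}\,s)$. Using $g_\zeta$ as the proposal,
$$\mathcal C_1(hg)\le\mathbb E_ge^{\zeta U}\Big(\frac{\sup f_{g_\zeta}}{2+2\zeta}\Big)^{1/2}\le(1+o(1))\frac{\kappa}{\sqrt{2\pi}\,s}e^{\zeta m+\zeta^2s^2/2}.$$

Fix a constant $T$. If $|m|\le Ts$, take $\zeta=-m/s^2$. The bound becomes $(1+o(1))\kappa\varphi_s(m)$, which equals $(1+o(1))\kappa\int hg$ by (5).

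If $|m|>Ts$, take $\zeta=-\operatorname{sgn}(m)/s$. Since $\mathbb E_g|U|\le|m|+2s$, Jensen's inequality gives
$$\mathcal C_1(hg)\le C\kappa s^{-1}e^{-|m|/s}\le Ce^{-T/2}\kappa s^{-1}\int e^{-|U|/(2s)}g .$$
Choosing $T$ large in terms of $\epsilon$ proves (11).

Now let $G$ be a positive combination of at most $K-1$ admissible Gaussians. Apply (8) and (11) to $h\phi\le hG+h(\phi-G)_+$, with the proposal $\phi$ for the last term. This gives
$$\mathcal C_K(h\phi)\le\int\tilde hG+\Big(\int(\phi-G)_+\Big)^{1/2}. \tag{12}$$
By (7), we also have $\int\tilde h\phi\le(1+C\epsilon)\kappa A$ and $1/\sigma=o(\kappa A)$.

*Step 2: slicing.* Let $d_i=\min(1,D/w_i)$ and $g_a=\mathcal N(a,\mathrm{diag}(d_i))$. For this Gaussian, $B=\mathrm{diag}(\min(w_i,D))$ and $v_i=\sqrt{d_i}(w_ia_i+b_i)$. Suppose that $|v|\le\Lambda$, where $\Lambda\ge\sigma$. Choose a unit vector $e$ with $v=|v|e$, and put
$$\tau=t^{1/3}s/\Lambda,\qquad\Delta=t^{1/3}\tau,\qquad J=I-(1-\tau)ee^T .$$
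For $y\in\Delta\mathbb Z$, let $g_{a,y}$ be the Gaussian obtained from $g_a$ by replacing $\eta$ with $ye+J\eta$. Then
$$\sum_y\Delta\,\varphi_{\sqrt{1-\tau^2}}(y)\,\frac{g_{a,y}}{g_a}=\sum_y\Delta\,\varphi_{\tau\sqrt{1-\tau^2}}\big(y-(1-\tau^2)e^T\eta\big)=1+O(\Delta/\tau),$$
because the middle expression is a Riemann sum of a unimodal density. Multiply the weights by $1+Ct^{1/3}$ and keep only the terms with $|y|\le3\sqrt{\log\sigma}$. We obtain a combination $G_a$ of at most $6t^{1/3}\Lambda s_1/s+1$ Gaussians with
$$G_a\le(1+o(1))g_a,\qquad\int(g_a-G_a)_+\le\sigma^{-2}.$$

These Gaussians are admissible. Their quadratic part is $JBJ\preceq I$. In an orthonormal basis containing $e$, only one row and one column of $B$ are shrunk, so $\operatorname{tr}B^2$ decreases by at most 2. Their linear part is $J(v+yBe)$, whose norm is at most $\tau\Lambda+3D\sqrt{\log\sigma}\le(t^{1/3}+3t)s$ by (2).

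*Step 3: the codebook.* Let $a\sim\mathcal N(0,\mathrm{diag}(1-d_i))$. Then $\mathbb Eg_a=\phi$ and $\mathbb E|v|^2\le\sigma^2$. Use Step 2 with $\Lambda=\sigma^2$, and set $G_a=0$ on the event $|v|>\sigma^2$, which has probability at most $\sigma^{-2}$. Each $G_a$ has at most $\sigma^3$ terms.

For $x_i=a_i+\sqrt{d_i}\,\eta_i$, we have
$$\log\frac{g_a(x)}{\phi(x)}=R(D)+\sum_{i:\,d_i<1}\frac{x_i^2-\eta_i^2}2 .$$
The sum has at most $n$ independent terms. Their moment generating functions at $t$ equal $(1-t^2(1-d_i))^{-1/2}\le e^{t^2}$. So the left side exceeds $\ell=R(D)+2tn$ with probability at most $e^{-t^2n}\le\sigma^{-2}$.

Draw $L=\lceil\sigma^4e^\ell\rceil$ independent copies $a_j$ of $a$. The truncation $\bar g_a=g_a\mathbf 1_{(g_a\le e^\ell\phi)}$ satisfies $\int(\phi-\mathbb E\bar g_a)\le\sigma^{-2}$ and $\mathrm{Var}\,\bar g_a(x)\le e^\ell\phi(x)^2$. Therefore
$$\mathbb E\int\Big(\phi-\frac1L\sum_jg_{a_j}\Big)_+\le\sigma^{-2}+\sqrt{e^\ell/L}\le2\sigma^{-2}.$$
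It follows that $G=L^{-1}\sum_jG_{a_j}$ satisfies $\mathbb EG\le(1+o(1))\phi$ and $\mathbb E\int(\phi-G)_+\le4\sigma^{-2}$. Moreover, $\sigma^3L+1\le\sigma^8e^\ell\le e^{R(D)+3tn}$ by (10). Taking expectations in (12), we conclude that
$$1+V_K\le(1+C\epsilon)^2\sqrt{\pi/2}\;s(D) \tag{13}$$
whenever $\log K\ge R(D)+3t\,n(D)$.

*Step 4: choice of $D$.* The continuous function $R(D)+3t\,n(D)$ equals $6ts_1^2$ at $D=1$ and tends to infinity as $D\to0$.

If $\log K\ge6ts_1^2$, choose $D$ at which this function equals $\log K$. Then $D\ge D_K$, and (2) gives $s^2-s_K^2\le12ts^2$.

Otherwise take $D=1$, for which (2) gives the same inequality. In this case $g_0=\phi$ and no codebook is needed. If $b=0$, then $\phi$ is admissible, and (11) yields (13). If $K\ge\sigma$, Step 2 with $\Lambda=\sigma$ produces at most $6t^{1/3}\sigma+1\le K-1$ terms, and (12) yields (13).

In every case $s\sim s_K$. Let $\epsilon\to0$. ∎

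For centered forms there is also a non-asymptotic statement.

**Proposition 4.** *If $b=0$, then $c(1+s_K)\le1+V_K\le C(1+s_K)$ for all $N$, $W$ and $K$. There is an absolute constant $s_0$ such that $s_K\le V_K\le2s_K$ whenever $b=0$ and $s_K\ge s_0$.*

*Proof.* Proposition 3 applies to every sequence with $b=0$ and $s_K\to\infty$, which gives the second assertion. It remains to show that $V_K\le C$ when $s_K<s_0$.

If $s_1\ge s_0$, choose $k<K$ with $s_k\ge s_0>s_{k+1}$. By (2), $s_k^2\le s_0^2+2\log2$, so $V_K\le V_k\le C$.

If $\sigma=s_1<s_0$, note that $\mathbb E_\phi U=0$ and $\mathbb E_\phi U^4\le15\sigma^4$. Hölder's inequality gives $\mathbb P_\phi(U\ge0)\ge1/60$, and Chebyshev's inequality then gives $A\ge e^{-11s_0}/120$. The proposal $\phi$ shows that $1+V_K\le1/A\le C$. ∎

**Remark 1.** The conditions for non-centered forms are mild because $\sigma^2\le2\log(1/P)$. Indeed, $\Psi(y)=\log\mathbb Ee^{-yS_N}$ has a decreasing second derivative, so Chernoff's bound gives
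$$\log P\le-\int_0^\theta y\Psi''(y)\,dy\le-\tfrac12\theta^2\Psi''(\theta)=-\tfrac12\sigma^2 .$$
For $P\ge10^{-40}$, every $K\ge14$ satisfies $K\ge\sigma$.

**Remark 2.** A bounded relative error can require far more components than naive MC requires samples. Take $\alpha=0$ and $\lambda_i=i^{-2}$, which is the Brownian bridge spectrum up to scale. Let $2\theta=m^2\to\infty$ and $N\ge m^2$. Then $w_i=m^2/(m^2+i^2)$, and
$$\log P=\log A+\tfrac12\sum_i\big(w_i+\log(1-w_i)\big)\asymp-m .$$
For $2m\le k\le N$, we have $R(w_k)\asymp k$ and $s(w_k)^2\asymp m^4/k^3$. By Proposition 4, $V_K$ stays bounded exactly when $\log K\gtrsim(\log(1/P))^{4/3}$. Such a $K$ exceeds every fixed power of $1/P$.

### B. Vanishing threshold

In the coordinates $x_i=\sqrt{\lambda_i/\gamma_0}\,(Z_i+\alpha_i)$, the event is the unit ball $\mathbb B$. As $\gamma_0\to0$, the ratio of the conditional density to $p_0=\mathbf 1_{\mathbb B}/|\mathbb B|$ tends to 1 uniformly on $\mathbb B$. Hence, for every form,
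$$\lim_{\gamma_0\to0}V_K=V_K^0:=\inf_{q\in\mathcal G_K}\int\frac{p_0^2}q-1 .$$
Up to scaling, this is the case $W=I$, $b=0$, for which $s_K=\sqrt{N/2}\,K^{-2/N}$. Proposition 3 gives
$$V_K^0\sim\frac{\sqrt{\pi N}}2\,K^{-2/N}\quad\text{whenever the right side tends to infinity.} \tag{14}$$

To reach small variances, a mixture must also reproduce the jump of $p_0$ at the sphere. We build it from radial layers. Each layer is discretized by local moment matching, as in [8], and its Gaussians follow a parabolic scaling like that of [9].

Let $u(x)=-N\log|x|$, so that $\mathbb B=\{u\ge0\}$ and $\int F(u(x))\,dx=|\mathbb B|\int F(u)e^{-u}du$.

**Proposition 5.** *Let $N\ge2$, $0<\ell\le\sqrt N/2$, $0<\delta\le1$ and $L\ge2N$. There is a probability measure $\nu$ on $[-\delta,\delta]$ with the following property. For every bounded Borel function $\psi\ge0$ supported in an interval of length $\Omega$, some positive combination $G$ of at most*
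$$(CL/N)^N\,(1+\Omega/\ell)\,(\sqrt N/\ell)^{(N-1)/2}$$
*Gaussians satisfies*
$$G\ge(\nu*\psi)\circ u,\qquad\int G\le\Theta\int(\nu*\psi)\circ u .$$
*Here $\Theta\le C\ell/\delta$ if $\ell\ge\delta$, and $\Theta\le1+Ce^{-c\delta/\ell}+Ce^{-cL}$ if $\ell\le\delta$.*

*Proof.* Put $\tau=\ell/N$, $\vartheta=(\ell/\sqrt N)^{1/2}$ and $\rho=(1-\frac{N-1}N\vartheta^2)^{1/2}\ge2^{-1/2}$. Define
$$Q(x,z)=\frac{N\big(|x|^2|z|^2-(x^Tz)^2\big)}{\vartheta^2}+\frac{(x^Tz-\rho)^2}{\tau^2},\qquad k=e^{-Q/2}.$$
Let $\tilde k$ equal $k$ on $\{Q\le L,\ |N\log(|x||z|)|\le\delta\}$ and zero elsewhere.

For $z\ne0$, the function $k(\cdot,z)$ is a multiple of a Gaussian density, and its integral is proportional to $|z|^{-N}$. Under this Gaussian, in an orthonormal basis starting with $z/|z|$,
$$|z|x=\big(\rho+\tau\eta_1,\ \vartheta\eta_2/\sqrt N,\dots,\vartheta\eta_N/\sqrt N\big),\qquad Q=|\eta|^2.$$
Thus $\int\tilde k\,dx=\wp\int k\,dx$, where the probability $\wp$ does not depend on $z$.

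*The mass factor.* We have
$$|x|^2|z|^2-1=\tau\Xi,\qquad\Xi=2\rho\eta_1+\tau\eta_1^2+N^{-1/2}\sum_{i\ge2}(\eta_i^2-1).$$
Hence $\wp\ge\mathbb P(|\eta|^2\le L,\ |\Xi|\le\delta/\ell)$, and Chernoff's bound gives $1-\wp\le Ce^{-c\delta/\ell}+e^{-cL}$.

The last term of $\Xi$ lies in $[-\frac12,\frac12]$ with probability at least $c$, uniformly in $N$ by the central limit theorem. On $[-1,1]$, the map $y\mapsto2\rho y+\tau y^2$ has derivative in $(0,3]$, and its range contains $[-1,1]$. Conditioning on $\eta_2,\dots,\eta_N$ therefore gives $\wp\ge c\min(1,\delta/\ell)$. So $\Theta=(1+e^{-L})/\wp$ obeys the stated bounds.

*A continuous mixture.* Fix a unit vector $e_1$. Write the image of the measure $\tilde k(e_1,z)|z|^{-N}dz$ under $u$ as $c_*\nu$, where $\nu$ is a probability measure on $[-\delta,\delta]$. Set
$$\mathsf m(dz)=c_*^{-1}\psi(N\log|z|)\,|z|^{-N}dz .$$
Rotation invariance and the substitution $z\mapsto|x|z$ give
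$$\int\tilde k(x,z)\,\mathsf m(dz)=(\nu*\psi)(u(x)).$$

*Discretization.* Partition the support of $\mathsf m$ into cells on which $\log|z|$ varies by at most $\tau$ and $z/|z|$ by at most $\vartheta$. It suffices to use $(1+\Omega/\ell)(C/\vartheta)^{N-1}$ cells.

If $\tilde k(x,z)>0$ and $z'$ lies in the cell of $z$, then $Q(x,z')\le C_1L$ for an absolute constant $C_1$. To see this, rescale so that $|z|=1$, and put $e'=z'/|z'|$. Then $|x|<2$, and $x$ is within $\vartheta\sqrt{L/N}$ of the line $\mathbb Rz$. So $x$ is within $3\vartheta\sqrt{L/N}$ of $\mathbb Re'$. Moreover,
$$|x^T(e'-z)|\le\vartheta^2+\vartheta^2\sqrt{L/N}\le2\tau\sqrt L,\qquad|x^T(z'-e')|\le4\tau .$$
These bounds control both terms of $Q(x,z')$.

For $m=\lceil CL\rceil$, the Taylor polynomial $T$ of degree $m$ of $e^{-y/2}$ has relative error at most $e^{-L}/4$ on $[0,C_1L]$. The function $T(Q(x,\cdot))$ is a polynomial of degree at most $2m$.

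The Richter–Tchakaloff theorem [16] states that a finite measure on a Borel set can be replaced by a positive measure with at most $d$ atoms in that set, without changing the integrals of $d$ given integrable functions. Apply it on each cell to $|z|^{-N}$ and the monomials of degree at most $2m$. The resulting measure $\mathsf m'$ has at most $\binom{2m+N}N+1\le(CL/N)^N$ atoms per cell.

Put $G(x)=(1+e^{-L})\int k(x,z)\,\mathsf m'(dz)$. On every cell where $\tilde k(x,\cdot)$ is not identically zero, comparison with $T(Q)$ gives $(1+e^{-L})\int k\,d\mathsf m'\ge\int k\,d\mathsf m$. Hence $G\ge(\nu*\psi)\circ u$. Since the integral of $|z|^{-N}$ is preserved, $\int G=\Theta\int(\nu*\psi)\circ u$. ∎

**Proposition 6.** *For all $N\ge2$ and $K\ge1$,*
$$c\sqrt N\,K^{-2/(N-1)}\le V_K^0\le C\sqrt N\,K^{-2/(N-1)}.$$
*Moreover, some $q\in\mathcal G_K$ satisfies $p_0/q\le1+C\sqrt N\,K^{-2/(N-1)}$ everywhere.*

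*Proof of the upper bound.* The function $e^{N(1-|x|^2)/2}$ dominates $\mathbf 1_{\mathbb B}$, and its integral is at most $C\sqrt N|\mathbb B|$ by Stirling's formula. By scaling, one Gaussian term of integral at most $C\sqrt Ne^{-a}|\mathbb B|$ dominates the indicator of $\{u\ge a\}$.

We show that for $0<\epsilon\le\sqrt N/2$ there is a positive combination $G$ of at most $(C\sqrt N/\epsilon)^{(N-1)/2}$ Gaussians with
$$G\ge\mathbf 1_{\mathbb B},\qquad\int G\le(1+C\epsilon)|\mathbb B|. \tag{15}$$
The pointwise bound then follows with $q=G/\int G$ and $\epsilon=C\sqrt NK^{-2/(N-1)}$. If this $\epsilon$ exceeds $\sqrt N/2$, the single Gaussian above suffices. Finally, $\int p_0^2/q\le\sup p_0/q$.

If $\epsilon\ge1/2$, use Proposition 5 with $\ell=\epsilon$, $\delta=1/2$, $L=2N$ and $\psi=\mathbf 1_{[-1,\,1+\log N]}$. Adding one Gaussian for $\{u\ge\log N\}$ gives (15).

If $\epsilon<1/2$, let $J$ be the largest integer with $2^J\epsilon\le1$. For $0\le j\le J$, let $\nu_j$ be the measure of Proposition 5 for
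$$\delta_j=2^j\epsilon,\qquad\ell_j=\frac{\delta_j}{(j+2)^2},\qquad L_j=N(j+2)^2 .$$
Let $\nu_{-1}$ and $\nu_{J+1}$ be the unit mass at 0. Put $H_j=\mathbf 1_{[a_j,\infty)}$, where
$$a_0=-\epsilon,\qquad a_j=3\delta_j\ \ (1\le j\le J),\qquad a_{J+1}=4+\log(N/\epsilon).$$
Define
$$\psi_j=\nu_{j-1}*H_j-\nu_{j+1}*H_{j+1}\qquad(0\le j\le J).$$
The first term equals 1 wherever the second is positive, so $0\le\psi_j\le1$. Because convolutions commute, the layers telescope exactly:
$$\sum_{j=0}^J\nu_j*\psi_j=\nu_0*H_0-\nu_J*H_{J+1}.$$
This sum equals 1 on $[0,\log(N/\epsilon)]$ and is at most $\mathbf 1_{[-2\epsilon,\infty)}$.

Let $G$ be the sum of the combinations given by Proposition 5 and one Gaussian for $\{u\ge\log(N/\epsilon)\}$. Then $G\ge\mathbf 1_{\mathbb B}$. For $j<J$, the support of $\psi_j$ lies in $[-\delta_j,8\delta_j]$, while $\delta_J>1/2$. Thus $\int(\nu_j*\psi_j)e^{-u}du\le C\delta_j$ for every $j$, and
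$$\frac1{|\mathbb B|}\int G\le e^{2\epsilon}+C\sum_j\delta_je^{-c(j+2)^2}+\frac{C\epsilon}{\sqrt N}\le1+C\epsilon .$$
In every layer, including the last, $1+\Omega/\ell_j\le CN(j+2)^3$. Since $N\le2(N-1)$, the number of terms is at most
$$1+\Big(\frac{\sqrt N}\epsilon\Big)^{(N-1)/2}\sum_{j\ge0}\big[C(j+2)^82^{-j/2}\big]^{N-1}\le\Big(\frac{C\sqrt N}\epsilon\Big)^{(N-1)/2}.$$
This proves (15).

*Proof of the lower bound.* Put $\bar s=\sqrt NK^{-2/(N-1)}$, so that $\bar s\le\sqrt2\,s_K$. By Proposition 4, it suffices to prove $V_K^0\ge c\min(1,\bar s)$.

Let $\delta=\epsilon\min(1,\bar s)/N$, where $\epsilon$ is a small absolute constant. Let $O_k=\{|x|>1-k\delta\}$ for $k=0,1,2$, and consider the shell $O=O_2\setminus O_0$. We write $g(E)$ for $\int_Eg$. With $a=p_0(O_2)=1-(1-2\delta)^N$, we have
$$a\ge N\delta,\qquad p_0(O_1)\ge a/2,\qquad p_0(O_0)=0.$$
Fix $q\in\mathcal G_K$. We treat its components $g$ in two groups.

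*Components with $g(O)<1/4$.* We claim that
$$g(O_1)\le\tfrac14g(O_2)+4e^4g(O_0). \tag{16}$$
This is clear if $g(O_0)\ge1/4$. Otherwise, with $\Phi$ the standard normal distribution function, the numbers $z_k=\Phi^{-1}(g(O_k))$ satisfy $z_0\le z_1\le z_2\le0$.

Ehrhard's inequality [17] states that $\Phi^{-1}(g(\cdot))$ is concave under Minkowski combinations of convex sets. Applied to concentric balls, it gives $z_1-z_0\le y:=z_2-z_1$.

We may assume that $\Phi(z_1)>\Phi(z_2)/4$. Since $(\log\Phi)'\ge\sqrt{2/\pi}$ on $(-\infty,0]$, this forces $y<2$. Since $(\log\Phi)''\ge-1$,
$$\Phi(z_0)\ge\Phi(z_1-y)\ge e^{-y^2}\frac{\Phi(z_1)^2}{\Phi(z_2)}\ge\frac{\Phi(z_1)}{4e^4},$$
which proves (16).

*Components with $g(O)\ge1/4$.* The Carbery–Wright inequality [18] states that a quadratic polynomial $Y$ in a Gaussian vector satisfies $\mathbb P(|Y|\le y)\le C(y/\|Y\|_2)^{1/2}$. For $g=\mathcal N(x_0,\Gamma)$, take $Y=|x|^2-1$. Then $\|Y\|_2^2\ge2\operatorname{tr}\Gamma^2$, and $|Y|\le4\delta$ on $O$. Hence $\operatorname{tr}\Gamma^2\le C\delta^2$.

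The ellipsoid $E_g=\{(x-x_0)^T\Gamma^{-1}(x-x_0)\le8N\}$ has $g(E_g)\ge7/8$, so $g(E_g\cap O)\ge1/8$. Its surface area is at most $|S^{N-1}|$ times the product of its $N-1$ largest semi-axes. By the arithmetic–geometric mean inequality, this is at most $|S^{N-1}|(C\sqrt N\delta)^{(N-1)/2}$.

The set $E_g\cap rS^{N-1}$ lies on the boundary of the convex set $E_g\cap r\mathbb B\subset E_g$, so its area obeys the same bound. For $r\ge1/2$, all these ellipsoids together cover at most a fraction
$$K(C\sqrt N\delta)^{(N-1)/2}\le(C\epsilon)^{(N-1)/2}\le1/64$$
of $rS^{N-1}$, provided $\epsilon$ is small. Thus $F=O\cap\bigcup_gE_g$ has $p_0(F)\le a/64$.

*A separating function.* Let
$$\chi=\mathbf 1_{O_1}-\tfrac14\mathbf 1_{O_2}-4e^4\mathbf 1_{O_0}-8\cdot\mathbf 1_F .$$
Every component of either group satisfies $\int\chi g\le0$, whereas $\int\chi p_0\ge a/8$. With $V=\int(p_0-q)^2/q$, the Cauchy–Schwarz inequality gives
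$$a^2/64\le V\int\chi^2q\le CV\,q(O_2).$$
If $q(O_2)\le2a$, then $V\ge ca$. Otherwise $V\ge(q(O_2)-a)^2/q(O_2)\ge a/2$. In both cases $V\ge c\min(1,\bar s)$. ∎

**Remark 3.** The obstruction comes from the Gaussian shape of the components. Sampling uniformly from the ellipsoid, for example, has vanishing relative variance as $\gamma_0\to0$.

## V. Numerical Illustration

In the coordinates of Section IV-B, the proposal of [1] is $\mathcal N(0,I/N)$. Integration in polar coordinates shows that its normalized second moment converges, as $\gamma_0\to0$, to
$$\mathcal M_N=\Gamma\Big(\frac N2+1\Big)\Big(\frac N2\Big)^{1-N/2}\int_0^1y^{N/2-1}e^{Ny/2}\,dy .$$
This limit does not depend on $\mu$, $\Sigma_X$ or $\Sigma$. It confirms the bounded relative error proved in [1]. It also replaces the bound $\prod_i\pi e/\alpha_i^2$ stated there for $\mu\neq0$, which cannot hold in general because it falls below 1 for large $\alpha_i$.

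The table evaluates this formula. The predicted number of runs for $5\%$ relative error at $95\%$ confidence is $(1.96/0.05)^2(\mathcal M_N-1)$. The last column is the data of [1, Fig. 2] at $\gamma_0=-20$ dB. No new simulations were run.

| $N$ | Bound $(\pi e/2)^N$ of [1] for $\mu=0$ | $\mathcal M_N$ | $\sqrt{\pi N}/2$ | Predicted runs | Runs in [1] |
|---|---|---|---|---|---|
| 10 | $2.0\times10^6$ | 3.00 | 2.80 | 3071 | 3074 |
| 20 | $4.1\times10^{12}$ | 4.10 | 3.96 | 4762 | 4743 |
| 30 | $8.2\times10^{18}$ | 4.96 | 4.85 | 6091 | 6191 |

By Stirling's formula and Laplace's method, $\mathcal M_N\sim\sqrt{\pi N}/2$. Comparison with (14) shows that, in the small-threshold limit, no mixture of $e^{o(N)}$ Gaussians improves on [1] by a fixed factor as $N\to\infty$. Dividing the variance by a fixed $r>1$ takes $r^{N/2+o(N)}$ components. By Proposition 6, making it bounded in $N$ takes $N^{N/4}e^{O(N)}$ components.

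## VI. Conclusion

We determined the performance of the best $K$-component Gaussian mixture proposal for the left tail of a positive Gaussian quadratic form. In the small-threshold limit, its relative variance is of order $\sqrt N\,K^{-2/(N-1)}$ for every $N\ge2$ and $K\ge1$. At general thresholds, large relative variances are given, with the exact constant, by reverse water-filling. The exact constant when the variance is bounded remains open, as does the case of non-centered forms outside the conditions of Proposition 3.
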